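\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[algo2e,vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}{Assumptions}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Proximal Quasi-Newton Method with One Euclidean Prox per Iteration and Near-Optimal Global Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
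\maketitle

\begin{abstract}
Proximal quasi-Newton methods save gradient evaluations, but each iteration requires a proximal subproblem in a non-Euclidean metric, and their total complexity is a product of outer and inner iteration counts. We show that this product can be avoided. Let $f$ be convex with curvature bounded by an unknown matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $g$ be convex, and let $f+g$ be $\mu$-strongly convex. We give a deterministic method that minimizes $f+g$ using $\min_m\{m+\sqrt{\lambda_{m+1}/\mu}\}$ gradients of $f$ and ordinary Euclidean proximal steps of $g$, up to logarithmic factors. Thus the insensitivity of conjugate gradients to a few large eigenvalues extends to general composite problems. We also determine, for every positive definite matrix and up to logarithmic factors, how many Euclidean proximal steps a deterministic method needs to compute one proximal step in the metric of that matrix. The lower bound shows that the complexity of our method is optimal up to such factors.
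\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n} F(x)\equiv f(x)+g(x),
\end{equation}
where $g$ is closed, proper and convex, and $f$ is convex, differentiable and satisfies
\begin{equation}\label{eq:curv}
f(x+d)\le f(x)+\ip{\nabla f(x)}{d}+\tfrac12\|d\|_A^2\qquad\forall x,d\in\R^n
\end{equation}
for some matrix $A\succeq0$. We write $\|d\|_A^2=d^\top Ad$ and order eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ for $j>n$. In least squares and logistic regression, $A$ is a multiple of the second moment matrix of the data.

First-order methods such as FISTA \cite{BT} access $g$ through the Euclidean proximal map
\begin{equation}\label{eq:prox}
\prox_\eta(z)=\arg\min_x\Big\{g(x)+\frac\eta2\|x-z\|^2\Big\},
\end{equation}
and their complexity is governed by $\lambda_1(A)$. Proximal quasi-Newton methods try to do better by working in a metric $H$ that reflects the curvature of $f$. They then have to solve
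\begin{equation}\label{eq:sub}
\min_x\Big\{g(x)+\frac12\|x-z\|_H^2\Big\},
\end{equation}
which rarely has a closed form even when \eqref{eq:prox} does.

Scheinberg and Tang \cite{ST} gave a global complexity analysis that accounts for this subproblem. Their matrices are low-rank corrections of a multiple of the identity, with eigenvalues in an interval $[\sigma,M]$. Their bound has two factors.
\begin{itemize}
\item The outer loop needs $O(1/\epsilon)$ iterations, with a constant that depends on $M$ and $\sigma$.
\item Each subproblem takes, in the worst case and up to a logarithm, $M/\sigma$ passes of coordinate descent.
\end{itemize}
They pointed to the gain that partial second-order information might bring, and they left open the design of an accelerated method without restrictive conditions on the metrics. The difficulty in proving a gain in \emph{total} complexity is that the two factors work against each other. A metric that removes ill-conditioning from the outer loop is itself ill-conditioned, and so it slows down the inner loop.

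There is a natural target. If $g=0$ and $f$ is a quadratic with Hessian $A\succeq\mu I$, then for every $m$ the conjugate gradient method needs only $m+O(\sqrt{\lambda_{m+1}(A)/\mu}\,\log(1/\epsilon))$ iterations \cite{AL}. Each large eigenvalue adds one iteration. We ask whether a bound of this form holds for \eqref{eq:P} when both gradients and evaluations of \eqref{eq:prox} are counted. We obtain three results, in which $\tO$ hides powers of logarithms.

\begin{enumerate}
\item If $F$ has quadratic growth with constant $\mu$, then \eqref{eq:P} can be solved with
\begin{equation}\label{eq:main}
\tO\Big(\min_{m\ge0}\Big\{1+m+\sqrt{\lambda_{m+1}(A)/\mu}\Big\}\Big)
\end{equation}
evaluations of $f$, $\nabla f$, $g$ and the Euclidean prox (Theorem \ref{th:main}). The method is deterministic and is not given $A$. It builds a scalar plus low-rank metric from gradient differences, makes one call to \eqref{eq:prox} per iteration, and never solves \eqref{eq:sub}. The function $f$ need not be twice differentiable, and the bound does not depend on $n$.

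\item Without growth, the same holds with $\mu=\epsilon/R^2$, where $R$ bounds the distance from the starting point to a solution. In particular, $\tO(1+(R^2\tr A/\epsilon)^{1/3})$ evaluations suffice (Corollary \ref{cor:convex}).

\item For $H\succ0$, let $\nu(H)$ be the least integer $N\ge1$ such that, for some $\mu>0$, at most $N$ eigenvalues of $H$ lie below $\mu$ and at most $N$ lie above $N^2\mu$. Then \eqref{eq:sub} can be solved with $\tO(\nu(H))$ Euclidean prox calls. For \emph{every} $H$, each deterministic method needs at least $\nu(H)/14-1$ calls on some $g$ (Theorems \ref{th:subupper} and \ref{th:sublower}). It follows that \eqref{eq:main} is optimal up to logarithmic factors.
\end{enumerate}

We now relate these results to earlier work. Lee and Wright \cite{LW} showed that a fixed relative accuracy in \eqref{eq:sub} is enough for the framework of \cite{ST}. Accelerated variable metric schemes appear in \cite{JST,GS}, under conditions that link consecutive metrics. In these analyses the cost of the subproblem multiplies the number of outer iterations.

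Becker and Fadili \cite{BF} and Becker, Fadili and Ochs \cite{BFO} reduce \eqref{eq:sub}, for a correction of rank $m$, to root finding in $m$ variables. Li and Yuan \cite{LY} recently treated self-scaled BFGS and DFP metrics by a nested root search. A low-dimensional problem of this kind can be solved by cutting planes. Xu \cite{Xu} and Gladin et al.\ \cite{Gladin} nest cutting planes with an accelerated method, for problems with few constraints and for saddle problems with one small block. Nesting again gives a product, of order at least $m\sqrt{\lambda_{m+1}/\mu}$ in our setting. To our knowledge, \eqref{eq:main} is the first bound for general composite problems in which the two terms add.

For smooth problems, Liu et al.\ \cite{Liu} obtain bounds that depend on the decay of the spectrum, for quadratics and for functions with Lipschitz Hessian. The quasi-Newton proximal extragradient methods of \cite{JM,MP} improve on the accelerated rate once the iteration count is large in comparison with the dimension. These papers count gradients, whereas our main concern is the cost of $g$.

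Several of our tools are borrowed. We use Vaidya's volumetric barrier \cite{Vaidya}, with a ridge and a small logarithmic term as in Lee, Sidford and Wong \cite{LSW}. Acceleration by a line search toward an auxiliary point goes back to Nemirovski; see \cite{NGGD}. Target levels are used as in \cite{Lan}. Cutting in the primal-dual space after separate evaluations of $f$ and $g$ is the idea of projective splitting \cite{ES}, and recovering a solution from the multipliers of the cuts follows \cite{NOR}. Updating a model only when a smoothness test fails is also the mechanism of \cite{KOS}. What is new is the coupling. A single dual barrier is kept across all iterations of a phase, and its conjugate replaces $g$ in the quasi-Newton step. The dual cuts are generated in $\R^n$, but they follow a short path, so they cost about as much as cuts in a subspace of low dimension.

Section \ref{sec:alg} describes the method. Section \ref{sec:basic} contains the assumptions and the properties of the barrier, and Section \ref{sec:analysis} the global analysis. Section \ref{sec:sub} treats the subproblem \eqref{eq:sub} and the lower bound. Section \ref{sec:cost} discusses the work done between oracle calls.

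\section{Algorithmic framework}\label{sec:alg}

The method takes an integer $N\ge1$, numbers $0<\sigma\le\mu$ and $M\ge N^2\mu$, and a subspace $Z$ with $\dim Z\le N$. Let $G$ be the symmetric matrix equal to $\sigma I$ on $Z$ and to $\mu I$ on $Z^\perp$. The main case is $Z=\{0\}$ and $\sigma=\mu$. A nonzero $Z$ is needed only in Section \ref{sec:sub}. With natural logarithms, we set
\begin{equation}\label{eq:param}
\kappa=\frac M\sigma,\quad \ell=\lceil2\log\kappa\rceil+60,\quad \theta=\frac1{1024\,\ell},\quad \beta=8\theta^3,\quad \eta=4N,\quad \Delta=\frac{64\,\eta}{\theta^3}.
\end{equation}

\subsection{Cuts and barriers}

A \emph{cut} is an affine function $s_j(z)=\bar s_j+\ip{h_j}{z-z_j}$ with $\bar s_j>0$. We call $h_j$ its normal and $s_j(z)$ its slack. Given a list of cuts, a scaling matrix $C\succ0$ and a vector $s$ of positive numbers, define
\[
W(s)=C^{-1}+\sum_j\frac{h_jh_j^\top}{s_j^2},\qquad
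\B(s)=\frac12\log\det\big(CW(s)\big)-\beta\sum_j\log\frac{s_j}{\bar s_j}.
\]
The \emph{barrier} of the list is $V(z)=\B(s(z))$, with $V(z)=+\infty$ if some slack is not positive. The empty list has $V=0$. The leverages and weights of the cuts are
\begin{equation}\label{eq:weights}
p_j=\frac{h_j^\top W(s)^{-1}h_j}{s_j^2},\qquad \omega_j=\frac{p_j+\beta}{s_j}.
\end{equation}
To \emph{add a cut with normal $h\ne0$ at $z$} means to append the function
\begin{equation}\label{eq:addcut}
z'\mapsto\bar s+\ip{h}{z'-z},\qquad \bar s=\theta^{-1}\|h\|_{W(s(z))^{-1}}.
\end{equation}
The number $\bar s$ stays fixed if $C$ later changes.

\subsection{The method}

Algorithm \ref{alg:outer} runs in phases, each of which reduces an upper bound on $F-F^*$ by the factor $3/4$. Here $F^*$ is the optimal value. Before a phase with bound $\delta$, we replace $F(x)$ by $F(\sqrt{t/\mu}\,x)/t$, where $t=\delta/\Delta$. This divides $A$, $G$, $M$, $\mu$ and $\sigma$ by $\mu$, and it leaves \eqref{eq:param} unchanged. \emph{Within a phase we therefore have $\mu=1$, and the bound on the gap is $\Delta$.}

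\begin{algorithm2e}[ht]
\caption{Outer loop}\label{alg:outer}
Choose $x^0\in\dom g$ and $\delta_0\ge F(x^0)-F^*$\;
\For{$i=0,1,2,\dots$}{
Rescale for the bound $\delta=(3/4)^i\delta_0$, set $x^{i+1}=\textit{Phase}(x^i)$, and undo the scaling\;
}
\end{algorithm2e}

A phase starts from a point $y$. It maintains a point $a$, a metric $H$ and two barriers. The primal barrier $V_p$ has scaling matrix $G^{-1}$ and localizes a minimizer. The dual barrier $V_d$ has scaling matrix $H$ and localizes a multiplier that couples $f$ with $g$. In place of $g$, the line search uses the function
\begin{equation}\label{eq:Psi}
\Psi(u)=\max_v\Big\{-\ip{v}{u-y}-V_d(v)-\tfrac12\|v-\nabla f(a)\|_{H^{-1}}^2\Big\}.
\end{equation}
We will see that $V_d$ is convex, so the maximizer $w(u)$ is unique. By conjugacy, $\Psi$ is convex, $\nabla\Psi(u)=-w(u)$, and $\Psi$ satisfies \eqref{eq:curv} with $H$ in place of $A$.

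Given a point $x$, let $\varphi(\alpha)=(f+\Psi)(a+\alpha(x-a))$. The line search returns $\alpha\in[0,1]$ with
\begin{equation}\label{eq:ls}
\alpha\varphi'(\alpha)\le0,\qquad (1-\alpha)\varphi'(\alpha)\ge-\Delta/4.
\end{equation}
It takes $\alpha=0$ if $\varphi'(0)\ge0$, and otherwise $\alpha=1$ if $\varphi'(1)\le0$. In the remaining case it bisects until $-\Delta/4\le\varphi'(\alpha)\le0$.

From a point $c$, a point $b$ and a subgradient $\xi\in\partial g(b)$ we form two affine functions,
\begin{equation}\label{eq:LU}
L(u)=f(c)+\ip{\nabla f(c)}{u-c}+g(b)+\ip{\xi}{u-b},\qquad U(v)=f(c)+g(b)+\ip{v}{b-c}.
\end{equation}
By convexity, $L\le F$.

Finally, let $D(u,u')=f(u)-f(u')-\ip{\nabla f(u')}{u-u'}$ and $q=\nabla f(u)-\nabla f(u')$. The pair $(u,u')$ \emph{passes the curvature test} if
\begin{equation}\label{eq:test}
D(u,u')\ge2\|q\|_{H^{-1}}^2 .
\end{equation}
A pair that fails is used in the rank-one update
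\begin{equation}\label{eq:update}
H\leftarrow H+2qq^\top/D(u,u'),
\end{equation}
which resembles the positive term of the BFGS formula.

\begin{algorithm2e}[ht]
\caption{\textit{Phase}$(y)$}\label{alg:phase}
Set $a=y$, $\pi=0$, $H=\eta^2I$, and start both lists of cuts empty\;
\While{true}{
Let $x$ minimize $\Phi_p(u)=\frac12\|u-y\|_G^2+V_p(u)$. If $\Phi_p(x)>2\Delta$, \Return $y$\label{ln:primal}\;
Find $\alpha$ satisfying \eqref{eq:ls}, and set $c=a+\alpha(x-a)$ and $w=w(c)$\;
Set $b=\prox_\eta(x-w/\eta)$ and $\xi=\eta(x-b)-w\in\partial g(b)$\;
\eIf{$L(x)+U(w)\ge2F(y)-\Delta$}{
add to $V_p$ a cut with normal $-(\nabla f(c)+\xi)$ at $x$ (if the normal is zero, \Return $y$)\;
}{
add to $V_d$ a cut with normal $b-c$ at $w$ (if the normal is zero, \Return $b$)\;
}
Recompute $w^+=w(c)$ with the current $V_d$, and set $d=H^{-1}(w^+-\nabla f(a))$ and $a^+=c+d$\;
\eIf{$(a,c)$ or $(c,a^+)$ fails \eqref{eq:test}}{
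remove the cut just added, and apply \eqref{eq:update} to one failing pair\;
}{
set $a=a^+$ and $\pi=f(a)-f(y)-\ip{w^+}{a-y}-V_d(w^+)$\;
if $\pi<-\Delta$, \Return $\bar y=(y+\sum_j\omega_jb_j)/(1+\sum_j\omega_j)$\label{ln:dual}\;
}
}
\end{algorithm2e}

In line \ref{ln:dual} of Algorithm \ref{alg:phase} the sums run over the dual cuts, $b_j$ is the prox output that produced cut $j$, and $\omega_j$ is its weight \eqref{eq:weights} at $w^+$. We call an iteration \emph{rejected} if it updates $H$ and \emph{accepted} if it updates $a$. An accepted iteration is \emph{primal} or \emph{dual} according to the cut that it adds.

\section{Assumptions and preliminary results}\label{sec:basic}

We begin with two properties of the barrier. They are variants of standard facts about volumetric barriers \cite{Vaidya,LSW}, and we prove the versions that we need.

\begin{lemma}\label{lem:convex}
For positive vectors $s$ and $s'$, with $p_j$ and $\omega_j$ evaluated at $s$,
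\begin{equation}\label{eq:support}
\B(s')\ \ge\ \B(s)-\sum_j(p_j+\beta)\log\frac{s_j'}{s_j}\ \ge\ \B(s)-\sum_j\omega_j(s_j'-s_j).
\end{equation}
Hence $V$ is convex and $\nabla V=-\sum_j\omega_jh_j$. Moreover, $\B$ is decreasing in each slack and nondecreasing in $C$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det(CW(s))$ is a polynomial in the numbers $s_j^{-2}$ with nonnegative coefficients. So $\B$ is convex in the variables $\log s_j$. Its partial derivatives in these variables are $-(p_j+\beta)$. This gives the first inequality, the gradient formula and the monotonicity in $s$. The second inequality follows from $\log t\le t-1$. For the last claim, write $\det(CW(s))=\det(I+Q^{1/2}CQ^{1/2})$ with $Q=\sum_jh_jh_j^\top/s_j^2$.
\end{proof}

Since $V$ is convex and tends to infinity at the boundary of its domain, adding a strongly convex quadratic to it gives a function with a unique minimizer, at which the gradient vanishes.

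\begin{lemma}\label{lem:cut}
Let $z$ minimize $\Phi=\frac12\|\cdot-z^\circ\|_{C^{-1}}^2+V$. Let $\Phi^+$ be obtained by adding a cut at $z$, and let $z^+$ be its minimizer. Then
\[
\Phi^+(z^+)\ge\Phi(z)+\theta^2/4,\qquad \|z^+-z\|_{C^{-1}}\le\theta .
\]
\end{lemma}

\begin{proof}
Give the new cut the index $0$, and let $j$ run over the old cuts. Evaluate all slacks and leverages at $z$, and mark with a plus the quantities that include the new cut. By \eqref{eq:addcut},
\[
\Phi^+(z)=\Phi(z)+\tfrac12\log(1+\theta^2),\qquad W\preceq W^+\preceq(1+\theta^2)W,\qquad p_0^+\le\theta^2 .
\]
Therefore
\begin{equation}\label{eq:lev}
0\le p_j-p_j^+\le\theta^2p_j^+,\qquad \sum_j(p_j-p_j^+)\le\tr\big(W(W^{-1}-(W^+)^{-1})\big)=p_0^+\le\theta^2 .
\end{equation}

Let $z+u\in\dom\Phi^+$. Put $\tau_j=\ip{h_j}{u}/s_j$, define $\tau_0$ in the same way, and let $r=\|u\|_W$. Then $r^2=\|u\|_{C^{-1}}^2+\sum_j\tau_j^2$ and $|\tau_0|\le\theta r$. Optimality of $z$ gives $\ip{C^{-1}(z-z^\circ)}{u}=\sum_j(p_j+\beta)\tau_j$. Write $\psi(\tau)=\tau-\log(1+\tau)$. The first inequality in \eqref{eq:support}, applied to the enlarged list, yields
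\begin{align*}
\Phi^+(z+u)-\Phi^+(z)\ \ge\ &\tfrac12\|u\|_{C^{-1}}^2+\beta\sum_j\psi(\tau_j)\\
&+\sum_j\big[p_j^+\psi(\tau_j)+(p_j-p_j^+)\tau_j\big]-(p_0^++\beta)\log(1+\tau_0).
\end{align*}

We bound the terms in turn. Since $\psi(\tau)\ge\tau^2/(2(1+|\tau|))$ and $|\tau_j|\le r$, the first line is at least $\frac14\|u\|_{C^{-1}}^2+4\theta^3r^2/(1+r)$. The minimum of $\psi(\tau)+\theta^2\tau$ is $\log(1+\theta^2)-\theta^2\ge-\theta^4/2$. By \eqref{eq:lev}, the $j$th bracket is thus at least $-(p_j-p_j^+)\theta^2/2$, and the brackets sum to at least $-\theta^4/2$. The last term is at least $-2\theta^3r$, because $\beta\le\theta^2$. As $4r^2/(1+r)-2r\ge-1/2$ for $r\ge0$, we obtain
\[
\Phi^+(z+u)\ge\Phi^+(z)+\tfrac14\|u\|_{C^{-1}}^2-\theta^3 .
\]
Take $u=z^+-z$. The two claims follow from $\frac12\log(1+\theta^2)-\theta^3\ge\theta^2/4$ and $4\theta^3\le\theta^2$.
\end{proof}

The analysis rests on the following conditions.

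\begin{assumptions}\label{as}\
\begin{enumerate}
\item[(i)] The function $f$ is convex and satisfies \eqref{eq:curv} for some $A\succeq0$ with $\lambda_1(A)\le M$ and $\lambda_{N+1}(A)\le N^2\mu$.
\item[(ii)] The function $g$ is closed, proper and convex. For each $y\in\dom g$ there is a minimizer $x^*$ of $F$ with $\frac12\|y-x^*\|_G^2\le F(y)-F^*$.
\end{enumerate}
\end{assumptions}

Until Section \ref{sec:total} we consider a single phase under these assumptions, with $\mu=1$ and $F(y)-F^*\le\Delta$. Thus $\sigma\le1\le N^2\le M\le\kappa$. We use three more constants,
\[
K=\frac{16\Delta}{\theta^2}=\frac{4096N}{\theta^5},\qquad \chi=40\kappa^2,\qquad \Theta=\frac{1500\,\kappa}{\theta}.
\]
From $1+K\Theta^2\le10^{10}\kappa^{5/2}(1024\ell)^7$ and the choice of $\ell$ we get
\begin{equation}\label{eq:ell}
\log(\Theta/\theta)\le\tfrac12\log(1+K\Theta^2)\le36+\tfrac54\log\kappa+\tfrac72\log\ell\le\ell .
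\end{equation}

\begin{lemma}\label{lem:reject}
A phase has at most $6N\log M$ rejected iterations, and $G\preceq I\preceq H\preceq\chi G$ throughout. Let $S$ be the span of $Z$ and of the vectors $q$ used in \eqref{eq:update}. Then $\ell\dim S\le\Delta/8$.
\end{lemma}

\begin{proof}
Let $E$ be spanned by $\min\{N,n\}$ leading eigenvectors of $A$. Let $\bar A$ equal $MI$ on $E$ and $N^2I$ on $E^\perp$. Then $A\preceq\bar A$, so convexity and \eqref{eq:curv} give the standard inequality $D(u,u')\ge\frac12\|q\|^2_{\bar A^{-1}}$. A failing pair has $q\ne0$, and hence $D(u,u')>0$. The vector $v=q/\sqrt{2D(u,u')}$ satisfies
\[
\|v\|^2\le M,\qquad \dist(v,E)^2\le N^2,\qquad 4v^\top H^{-1}v>1 .
\]
The update adds $4vv^\top$ to $H$, so it at least doubles $\det H$.

By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its compressions to $E$ and $E^\perp$. We bound each of them through its trace. After $k$ updates,
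\[
2^k\le\det\Big(I+\frac1{4N^2}\sum_{i=1}^kv_iv_i^\top\Big)\le\Big(1+\frac{kM}{4N^3}\Big)^Ne^{k/4}\le M^Ne^{k/2}.
\]
Thus $k\le6N\log M\le3N\ell$. Since $N\log M\le M$, we get $H\preceq(16N^2+4kM)I\preceq40M^2I\preceq\chi G$. Finally, $\ell\dim S\le4N\ell^2\le\Delta/8$.
\end{proof}

On $S^\perp$ we have $G=I$ and $H=\eta^2I$, for every $H$ that occurs in the phase. So for each subspace $T\supseteq S$ and each vector $u$, Euclidean distances satisfy
\begin{equation}\label{eq:dist}
\dist(G^{-1/2}u,T)=\eta^{-1}\dist(H^{1/2}u,T)=\dist(u,T)\le\min\big\{\|u\|_G,\ \eta\|u\|_{H^{-1}}\big\}.
\end{equation}

The next lemma says that a barrier is small when its normals lie near a subspace of low dimension. Their lengths enter only through the logarithm $\ell$.

\begin{lemma}\label{lem:small}
Suppose that one of the two lists has at most $K$ cuts, and let $C$ be its current scaling matrix. Let $\rho_j>0$ be such that the vectors $\hat h_j=C^{1/2}h_j/\rho_j$ have norm at most $\Theta$. Then for every subspace $T$,
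\[
\B(\rho)\le\ell\dim T+\frac12\sum_j\dist(\hat h_j,T)^2+\frac\Delta8 .
\]
\end{lemma}

\begin{proof}
We have $\det(CW(\rho))=\det(I+\sum_j\hat h_j\hat h_j^\top)$. Apply Fischer's inequality with $T$ and $T^\perp$. On $T$ each eigenvalue is at most $1+K\Theta^2\le e^{2\ell}$. On $T^\perp$ use $\log\det(I+Q)\le\tr Q$. This gives the first two terms.

The scaling matrix never decreases, and $W^{-1}\preceq C$. Hence $\bar s_j\le\|h_j\|_C/\theta\le\rho_j\Theta/\theta$. By \eqref{eq:ell}, the logarithmic part of $\B(\rho)$ is at most $\beta K\ell=\Delta/8$.
\end{proof}

\section{Analysis of global complexity}\label{sec:analysis}

We first show that each accepted iteration raises $\min\Phi_p$ or lowers $\pi$ by a fixed amount. We then show that either stopping rule implies a reduction of the gap.

\subsection{Progress in one iteration}

For an iteration of Algorithm \ref{alg:phase}, write
\[
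e=x-b,\qquad r=\nabla f(c)-w,\qquad \rho=\frac\Delta8+\frac\eta2\|e\|^2 .
\]
The normal of a primal cut is $-(r+\eta e)$, and that of a dual cut is $(x-c)-e$. Since $\rho\ge\frac12\sqrt{\eta\Delta}\,\|e\|$, we have
\begin{equation}\label{eq:rho}
\frac{\eta\|e\|}{\rho}\le2\sqrt{\frac\eta\Delta}\le\frac\theta{16},\qquad \frac\eta\rho\le\frac{8\eta}\Delta=\frac{\theta^3}8 .
\end{equation}
The number $\rho$ is the margin by which the cut is valid.

\begin{lemma}\label{lem:margin}
If a primal cut is chosen, then $L(x)\ge F(y)-\frac34\Delta+\rho$. If a dual cut is chosen, then $U(w)\le F(y)-\frac14\Delta-\rho$.
\end{lemma}

\begin{proof}
Substitute $\xi=\eta e-w$ in \eqref{eq:LU}, and note that $\ip{r}{x-c}=(1-\alpha)\varphi'(\alpha)$. By \eqref{eq:ls},
\[
L(x)-U(w)=\ip{r}{x-c}+\eta\|e\|^2\ge2\rho-\Delta/2 .
\]
Combine this with $L(x)+U(w)\ge2F(y)-\Delta$ in the first case, and with the reverse inequality in the second.
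\end{proof}

\begin{lemma}\label{lem:descent}
After every accepted iteration,
\begin{equation}\label{eq:stationary}
a-y=\sum_j\omega_j(b_j-c_j),
\end{equation}
where the sum runs over the dual cuts and the weights are evaluated at $w^+$. If the iteration changes $\pi$ to $\pi^+$, then $\pi-\pi^+\ge\frac18\|d\|_H^2$. In addition, $\pi-\pi^+\ge\theta^2/4$ in a dual iteration, and $\pi-\pi^+\ge\frac19\|r\|_{H^{-1}}^2$ in a primal iteration.
\end{lemma}

\begin{proof}
Let $V_d^+$ and $\Psi^+$ be the dual barrier and the function \eqref{eq:Psi} after the cut has been added, but before $a$ is changed. They equal $V_d$ and $\Psi$ in a primal iteration. The optimality condition for $w^+$ is $c-y+d=-\nabla V_d^+(w^+)$, which is \eqref{eq:stationary}. It also says that $w^+$ maximizes the concave function $-\ip{v}{a^+-y}-V_d^+(v)$. Consequently,
\begin{equation}\label{eq:invariant}
f(a)-f(y)-\ip{v}{a-y}-V_d(v)\le\pi\qquad\forall v
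\end{equation}
holds after every accepted iteration. It holds initially as well. A rejected iteration preserves it, because increasing $H$ cannot decrease $V_d$.

Now fix an accepted iteration, and put $t_1=\|\nabla f(c)-\nabla f(a)\|_{H^{-1}}$ and $t_2=\|d\|_H$. By \eqref{eq:invariant}, $f(a)+\Psi(a)-f(y)\le\pi$. Convexity of $\Psi$, \eqref{eq:ls} and the test for $(a,c)$ give
\[
(f+\Psi)(a)-(f+\Psi)(c)\ge D(a,c)-\alpha\varphi'(\alpha)\ge2t_1^2 .
\]
Let $\gamma=\theta^2/4$ in a dual iteration and $\gamma=0$ in a primal one. Lemma \ref{lem:cut} gives $\Psi^+(c)\le\Psi(c)-\gamma$. Hence
\begin{equation}\label{eq:half}
f(c)+\Psi^+(c)-f(y)\le\pi-\gamma-2t_1^2 .
\end{equation}

With $q=\nabla f(a^+)-\nabla f(c)$, the test for $(c,a^+)$ gives
\[
D(a^+,c)=\ip{q}{d}-D(c,a^+)\le\|q\|_{H^{-1}}t_2-2\|q\|_{H^{-1}}^2\le t_2^2/8 .
\]
Using $w^+=\nabla f(a)+Hd$ and \eqref{eq:half}, we find
\begin{align*}
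\pi^+&=f(a^+)-f(y)+\Psi^+(c)-\ip{\nabla f(a)}{d}-\tfrac12t_2^2\\
&=f(c)+\Psi^+(c)-f(y)+\ip{\nabla f(c)-\nabla f(a)}{d}+D(a^+,c)-\tfrac12t_2^2\\
&\le\pi-\gamma-2t_1^2+t_1t_2-\tfrac38t_2^2\ \le\ \pi-\gamma-t_1^2-\tfrac18t_2^2 .
\end{align*}
In a primal iteration $w=w^+$, so $\|r\|_{H^{-1}}^2\le(t_1+t_2)^2\le9(t_1^2+t_2^2/8)$.
\end{proof}

We number the accepted iterations $k=1,2,\dots$ and attach the index $k$ to their vectors, so that $a_0=y$ and $a_k=c_k+d_k$. The dual normals contain the vectors $x_k-c_k$, which can be long. We control them through the path
\[
z_k=x_k-y-(d_1+\dots+d_{k-1}),\qquad z_1=0 .
\]

\begin{lemma}\label{lem:path}
Suppose that $k-1$ iterations have been accepted and that the phase reaches another line search. Then $k\le K$ and
\begin{equation}\label{eq:length}
\sum_{j<k}\|z_{j+1}-z_j\|_G\le28\Delta/\theta .
\end{equation}
For every point $c$ of the segment $[a_{k-1},x_k]$ we have $x_k-c\in z_k-\conv\{z_1,\dots,z_k\}$, and hence $\|x_k-c\|_G\le28\Delta/\theta$. The line search takes $O(\ell)$ gradient evaluations.
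\end{lemma}

\begin{proof}
Both $\min\Phi_p$ and $\pi$ start at zero, and neither stopping rule has applied. By Lemmas \ref{lem:cut} and \ref{lem:descent} there have been at most $8\Delta/\theta^2$ primal and $4\Delta/\theta^2$ dual iterations. So $k\le K$. The same lemmas, with $G\preceq H$, give $\|x_{j+1}-x_j\|_G\le\theta$ and $\sum_{j<k}\|d_j\|_G^2\le8\Delta$. The sum in \eqref{eq:length} is therefore at most $K\theta+\sqrt{8K\Delta}\le28\Delta/\theta$.

Let $\tilde a_j=a_j-y-(d_1+\dots+d_j)$. Then $\tilde a_0=z_1$ and $\tilde a_j=(1-\alpha_j)\tilde a_{j-1}+\alpha_jz_j$, so $\tilde a_{k-1}\in\conv\{z_1,\dots,z_k\}$. For $c=(1-\alpha)a_{k-1}+\alpha x_k$ we have $x_k-c=z_k-((1-\alpha)\tilde a_{k-1}+\alpha z_k)$, as claimed.

The derivative $\varphi'$ is nondecreasing. It is Lipschitz with constant
\[
M\|x_k-a_{k-1}\|^2+\|x_k-a_{k-1}\|_H^2\le2\chi(28\Delta/\theta)^2 .
\]
The logarithm of this number is $O(\ell)$, which bounds the number of bisection steps.
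\end{proof}

\subsection{The two stopping rules}

\begin{lemma}\label{lem:primalstop}
If the phase stops in line \ref{ln:primal}, then $F(y)-F^*<\frac34\Delta$.
\end{lemma}

\begin{proof}
Suppose that $F^*\le F(y)-\frac34\Delta$, and take $x^*$ from Assumptions \ref{as}(ii). Since $L_k(x^*)\le F^*$, Lemma \ref{lem:margin} shows that each primal cut has slack
\[
s_k(x^*)=\bar s_k+L_k(x_k)-L_k(x^*)\ge\rho_k .
\]
Thus $V_p(x^*)\le\B(\rho)$. We apply Lemma \ref{lem:small} with $T=S$ and $\hat h_k=-G^{-1/2}(r_k+\eta e_k)/\rho_k$.

Let $H_k$ be the metric in iteration $k$. As $\pi\ge-\Delta$, Lemma \ref{lem:descent} gives $\sum_k\|r_k\|^2_{H_k^{-1}}\le9\Delta$, where the sum runs over the primal iterations. By Lemma \ref{lem:reject} and \eqref{eq:rho}, $\|\hat h_k\|\le\sqrt\chi\,(24/\sqrt\Delta+1)\le\Theta$. By \eqref{eq:dist} and \eqref{eq:rho},
\[
\dist(\hat h_k,S)\le\frac{\theta^3}8\|r_k\|_{H_k^{-1}}+\frac\theta{16},\qquad\text{so}\qquad
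\frac12\sum_k\dist(\hat h_k,S)^2\le\frac{9\theta^6\Delta}{64}+\frac{K\theta^2}{256}\le\frac\Delta8 .
\]
It follows that $V_p(x^*)\le\frac38\Delta$. Then $\min\Phi_p\le\frac12\|x^*-y\|_G^2+\frac38\Delta<2\Delta$, which contradicts the stopping rule.
\end{proof}

\begin{lemma}\label{lem:dualstop}
If the phase stops in line \ref{ln:dual}, then $F(\bar y)\le F(y)-\frac14\Delta$.
\end{lemma}

\begin{proof}
We first show that the dual list satisfies
\begin{equation}\label{eq:dualsmall}
\B(\rho)\le\Delta/2 .
\end{equation}
Let $J=1/(4\theta^2)$. Mark $z_1=0$, and then go along the path and mark each point whose $G$-distance from the last marked point exceeds $J$. By \eqref{eq:length}, at most $112\theta\Delta$ points after the first are marked. Let $T$ be spanned by $S$ and the marked points. Then
\[
\ell\dim T\le\Delta/8+112\theta\ell\Delta\le\Delta/4 .
\]
By \eqref{eq:dist}, every $z_k$ is within Euclidean distance $J$ of $T$. So is every convex combination of these points, and Lemma \ref{lem:path} gives $\dist(x_k-c_k,T)\le2J$. For $\hat h_k=H^{1/2}(x_k-c_k-e_k)/\rho_k$, with $H$ the final metric, we obtain from \eqref{eq:dist} and \eqref{eq:rho}
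\[
\dist(\hat h_k,T)\le2J\,\frac{\theta^3}8+\frac\theta{16}=\frac\theta8,\qquad
\|\hat h_k\|\le\sqrt\chi\Big(\frac{224}\theta+1\Big)\le\Theta .
\]
Since $\frac12K(\theta/8)^2=\Delta/8$, Lemma \ref{lem:small} yields \eqref{eq:dualsmall}.

Let $s$ be the vector of dual slacks at $w^+$, and let $\Omega=\sum_j\omega_j$. By \eqref{eq:stationary}, the output has two representations as a convex combination:
\[
(1+\Omega)\,\bar y=y+\sum_j\omega_jb_j=a+\sum_j\omega_jc_j .
\]
We apply convexity of $g$ to the first and convexity of $f$ to the second. Using \eqref{eq:stationary} again, and then the definition of $\pi$,
\begin{align*}
(1+\Omega)F(\bar y)&\le f(a)+g(y)+\sum_j\omega_j\big(f(c_j)+g(b_j)\big)\\
&=f(a)+g(y)-\ip{w^+}{a-y}+\sum_j\omega_jU_j(w^+)\\
&=F(y)+\pi+\B(s)+\sum_j\omega_jU_j(w^+).
\end{align*}
By the definition of the dual cuts, $U_j(w^+)=U_j(w_j)+s_j-\bar s_j\le U_j(w_j)+s_j$. By \eqref{eq:support}, $\B(s)+\sum_j\omega_js_j\le\B(\rho)+\sum_j\omega_j\rho_j$. Together with Lemma \ref{lem:margin}, \eqref{eq:dualsmall} and $\pi<-\Delta$, these give
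\begin{align*}
(1+\Omega)F(\bar y)&\le F(y)+\pi+\B(\rho)+\sum_j\omega_j\big(U_j(w_j)+\rho_j\big)\\
&\le F(y)-\tfrac12\Delta+\Omega\big(F(y)-\tfrac14\Delta\big).\qedhere
\end{align*}
\end{proof}

\subsection{Complexity in terms of gradient and prox evaluations}\label{sec:total}

We now return to the original units.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as} hold, let $0<\epsilon\le\delta_0/2$, and let $\ell=O(\log(2M/\sigma))$ be as in \eqref{eq:param}. Algorithm \ref{alg:outer} finds a point with $F(x)-F^*\le\epsilon$ after
\[
O\big(N\ell^5\log(\delta_0/\epsilon)\big)
\]
evaluations of $g$ and of the Euclidean prox \eqref{eq:prox}, and $O(N\ell^6\log(\delta_0/\epsilon))$ evaluations of $f$ and $\nabla f$. The implied constants are absolute.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:reject} and \ref{lem:path}, a phase has at most $K+3N\ell+1=O(N\ell^5)$ iterations. Each makes at most one prox call and $O(\ell)$ evaluations of $f$ and $\nabla f$.

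We claim that the output of a phase has gap at most $\frac34\Delta$. Lemmas \ref{lem:primalstop} and \ref{lem:dualstop} cover the two stopping rules. If a primal normal is zero, then $L$ is constant, and Lemma \ref{lem:margin} gives $F^*\ge L(x)\ge F(y)-\frac34\Delta$. If a dual normal is zero, then $b=c$ and $F(b)=U(w)\le F(y)-\frac14\Delta$. This proves the claim. By induction $F(x^i)-F^*\le(3/4)^i\delta_0$, so $O(\log(\delta_0/\epsilon))$ phases suffice.
\end{proof}

For every $m$, the integer $N=\max\{1,m,\lceil\sqrt{\lambda_{m+1}(A)/\mu}\,\rceil\}$ satisfies Assumptions \ref{as}(i), after $M$ is raised to $N^2\mu$ if necessary. This gives \eqref{eq:main}.

\begin{remark}\label{rem:N}
The value of $N$ need not be known. The bound on $\lambda_{N+1}(A)$ was used only to count the rejected iterations in Lemma \ref{lem:reject}. We may therefore start with $N=\max\{1,\dim Z\}$ and, whenever that count is exceeded, double $N$ and restart the phase. The final value is less than twice the least admissible one, and the abandoned phases change the total cost by a constant factor.
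\end{remark}

\begin{corollary}\label{cor:convex}
Let $f$ be convex and satisfy \eqref{eq:curv} with $\lambda_1(A)\le M$, and let $g$ be closed, proper and convex. Suppose that $F$ has a minimizer within distance $R$ of $x^0$ and that $F(x^0)-F^*\le\delta_0$. Given $M$, $R$ and $\delta_0$, one can find a point with $F(x)-F^*\le\epsilon$ using
\[
\tO\Big(\min_{m\ge0}\Big\{1+m+R\sqrt{\lambda_{m+1}(A)/\epsilon}\Big\}\Big)\ \le\ \tO\Big(1+\big(R^2\tr A/\epsilon\big)^{1/3}\Big)
\]
evaluations of $f$, $\nabla f$, $g$ and the Euclidean prox. The hidden factor is polynomial in $\log(2+MR^2/\epsilon)$ and $\log(2+\delta_0/\epsilon)$.
\end{corollary}

\begin{proof}
Add $\frac\mu2\|x-x^0\|^2$ to $f$, with $\mu=\epsilon/R^2$. This raises the optimal value by at most $\epsilon/2$, does not increase the initial gap, and replaces $A$ by $A+\mu I$. Assumptions \ref{as}(ii) now holds with $G=\mu I$. Apply Theorem \ref{th:main} and Remark \ref{rem:N} with accuracy $\epsilon/2$. For the second bound, use $\lambda_{m+1}(A)\le\tr A/(m+1)$ and take $m=\lfloor(R^2\tr A/\epsilon)^{1/3}\rfloor$.
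\end{proof}

\begin{remark}
For the average logistic loss on samples of norm at most one, we may take $\tr A\le1/4$. With any convex regularizer, Corollary \ref{cor:convex} then gives $\tO(1+(R^2/\epsilon)^{1/3})$ gradients and prox calls. The corresponding bound for FISTA is $O((R^2/\epsilon)^{1/2})$. As another example, a quadratic penalty for $m$ linear equations adds a matrix of rank at most $m$ to $A$. It adds $m$ to the expression inside $\tO$, and its weight appears only in the logarithms.
\end{remark}

\section{Complexity of the subproblem}\label{sec:sub}

Theorem \ref{th:main} also applies to \eqref{eq:sub} itself. Here $H$ and $z$ are known, and we count only the calls to $g$. Let $Q$ be the objective of \eqref{eq:sub} and $Q^*$ its minimum. Given $x^0\in\dom g$, we say that $x$ has \emph{relative accuracy} $\epsilon$ if $Q(x)-Q^*\le\epsilon\,(Q(x^0)-Q^*)$, which is the criterion of \cite{LW}. In this section $\lambda_j=\lambda_j(H)$ and $\kappa_H=\lambda_1/\lambda_n$, and $\nu(H)$ is the index defined in Section \ref{sec:intro}.

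\subsection{The upper bound}

\begin{theorem}\label{th:subupper}
For every $H\succ0$ and $\epsilon\in(0,1/2]$, problem \eqref{eq:sub} can be solved to relative accuracy $\epsilon$ with $O(\nu(H)\log^5(2\kappa_H)\log(\kappa_H/\epsilon))$ evaluations of $g$ and of its Euclidean prox.
\end{theorem}

\begin{proof}
Let $N=\nu(H)\le\lceil\sqrt{\kappa_H}\rceil$, and let $\mu$ be as in the definition of $\nu(H)$. We may take $\mu\in[\lambda_n,\lambda_1]$. Let $Z$ be spanned by the eigenvectors with eigenvalue below $\mu$. Then Assumptions \ref{as} hold for $f=\frac12\|\cdot-z\|_H^2$, with $A=H$, $\sigma=\lambda_n$ and $M=N^2\lambda_1$.

One prox call computes
\[
\delta=-\min_x\Big\{\ip{\nabla f(x^0)}{x-x^0}+\frac{\lambda_1}2\|x-x^0\|^2+g(x)-g(x^0)\Big\}.
\]
The expression in braces is at least $Q(x)-Q(x^0)$. At $x=x^0+(x^*-x^0)/\kappa_H$ it is at most $(Q^*-Q(x^0))/\kappa_H$. Thus $\delta\le Q(x^0)-Q^*\le\kappa_H\delta$. If $\delta=0$ we return $x^0$. Otherwise we apply Theorem \ref{th:main} with $\delta_0=\kappa_H\delta$ and accuracy $\epsilon\delta$.
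\end{proof}

The limited memory BFGS matrices of \cite{ST} differ from a multiple of the identity by a matrix of rank at most $2m$, where $m$ is the memory size. So $\nu(H)\le2m$, and each of their subproblems takes $\tO(m)$ prox calls. This holds for any convex $g$, and the condition number enters only through its logarithm.

\subsection{The lower bound}

We consider deterministic methods that know $H$, $z$ and $x^0$. In one call, such a method may evaluate $g$, or $\prox_\eta$ with any $\eta>0$, at a point of its choice. Other computation is free. The proof combines a compression of $H$, a simple case of \cite{FP}, with the resisting oracle technique of \cite{NY}.

\begin{theorem}\label{th:sublower}
Let $H\succ0$, and let $t\ge0$ be an integer with $14(t+1)<\nu(H)$. There is a vector $z$ with the following property. For every deterministic method that starts at $x^0=0$ and makes at most $t$ calls, there is a function $g$, the indicator of a linear subspace, on which the method fails to solve \eqref{eq:sub} to relative accuracy $1/2$.
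\end{theorem}

\begin{proof}
Let $k=7(t+1)$, so that $\nu(H)>2k$. Then $n>4k$, since otherwise $\mu=\lambda_{\min\{2k+1,n\}}$ would give $\nu(H)\le2k$. Taking $\mu=\lambda_{n-2k}$ shows in the same way that $\lambda_{2k+1}>4k^2\lambda_{n-2k}$.

For $i=1,\dots,k$, the plane of the eigenvectors with indices $i$ and $k+i$ contains a unit vector with Rayleigh quotient $\lambda_k$. Let $\mathcal U$ be the span of these $k$ vectors. From the indices $n-2k+i$ and $n-k+i$ we likewise obtain a subspace $\mathcal V$ of dimension $k$, with quotient $\lambda_{n-k}$. All these planes are mutually orthogonal and invariant under $H$. After scaling $H$ so that $\lambda_{n-k}=1$, we have
\[
\|u+v\|_H^2=\Lambda\|u\|^2+\|v\|^2\quad(u\in\mathcal U,\ v\in\mathcal V),\qquad \Lambda=\lambda_k>4k^2 .
\]

Let $P=5(t+1)$, so that $\Lambda\ge5P^2$. Fix a unit vector $v_1\in\mathcal V$ and put $z=H^{-1}v_1$. Below we choose orthonormal vectors $u_2,\dots,u_{P+1}\in\mathcal U$ and $v_1,\dots,v_{P+1}\in\mathcal V$. Define
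\[
e_1=v_1-u_2+v_2,\qquad e_i=u_i+v_i-u_{i+1}+v_{i+1}\quad(2\le i\le P).
\]
These vectors are mutually orthogonal. Let $g$ be the indicator of their span $\mathcal E$. The answer to any call is determined by the orthogonal projection of the query point onto $\mathcal E$.

We may assume that there are exactly $t$ queries $y_1,\dots,y_t$, and we denote the output by $y_{t+1}$. When $y_j$ is presented, choose $u_{j+1}$ and $v_{j+1}$ orthogonal to $y_1,\dots,y_j$ and to the vectors already chosen. At the end, choose the remaining vectors orthogonal to all the $y_j$ and to their predecessors. Each choice is subject to at most $P+t+1<k$ linear conditions, so it is possible. Then $\ip{e_i}{y_j}=0$ for $i>j$. The projection of $y_j$ involves only $e_1,\dots,e_j$, which are fixed by the time it is requested. So all answers are consistent with the final $g$.

For $x=\sum_ic_ie_i\in\mathcal E$, with $c_{P+1}=0$, we have
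\[
Q(x)-Q(0)=\tfrac12E(c)-c_1,\qquad E(c)=c_1^2+\sum_{i=1}^P\big[\Lambda(c_{i+1}-c_i)^2+(c_{i+1}+c_i)^2\big].
\]
The choice $c_i=1-(i-1)/P$ gives $E(c)\le\Lambda/P+5P\le2\Lambda/P$. Optimizing over its multiples, we get
\[
Q(0)-Q^*\ge\frac P{4\Lambda}=\frac{5(t+1)}{4\Lambda}.
\]
If the output is not in $\mathcal E$, its value is infinite. Otherwise it has $c_{t+2}=0$, so $E(c)\ge\Lambda c_1^2/(t+1)$ by the Cauchy--Schwarz inequality. Then $Q(0)-Q(y_{t+1})\le(t+1)/(2\Lambda)$. At least $3/5$ of the initial gap remains.
\end{proof}

\begin{remark}
Theorem \ref{th:sublower} shows that the number of prox calls in Theorem \ref{th:main} is optimal up to logarithmic factors. Given $A\succeq\mu I$, let $N\ge1$ be the least integer with $\lambda_{N+1}(A)\le N^2\mu$. Append $N$ eigenvalues equal to $\mu$ to obtain a matrix $H$. Then $\nu(H)=N$, and \eqref{eq:sub} satisfies Assumptions \ref{as} with this $N$ and $G=\mu I$. Thus $N/14-1$ prox calls are needed even if $f$ is known completely.
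\end{remark}

\section{Cost of the auxiliary computations}\label{sec:cost}

Our bounds count oracle calls. Between calls, Algorithm \ref{alg:phase} minimizes $\Phi_p$ and evaluates \eqref{eq:Psi}. These are explicit smooth, strongly convex problems, and they involve no evaluation of $f$ or $g$.

If we place the origin at $y$, every vector of a phase lies in the span of $Z$, the gradients and the prox outputs seen so far. This space has dimension $\tO(N)$, and an orthonormal basis of it can be maintained with $\tO(nN)$ operations per oracle call. In that basis the auxiliary problems have $\tO(N)$ variables and $\tO(N)$ cuts, so their size does not depend on $n$.

We have assumed that these problems, like the prox, are solved exactly, and we have not analyzed rounding errors. The constants in \eqref{eq:param} were chosen to keep the proofs short and are far too large for practical use. We report no computational experiments.

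\section{Conclusion}

We showed that $m$ large eigenvalues in the curvature of $f$ can be removed from the complexity of a composite problem at an additive cost of $\tO(m)$ gradients and Euclidean prox calls, without prior knowledge of the eigenvectors. The inner loop of proximal quasi-Newton methods is therefore not required by oracle complexity. We also showed that the deterministic complexity of one scaled proximal step is $\nu(H)$ up to logarithmic factors, for every metric $H$.

The lower bound concerns deterministic methods and a regularizer that is known only through its oracle. It does not cover randomized methods, or methods that use the explicit form of a regularizer such as the $\ell_1$ norm. It remains open whether the bound \eqref{eq:main} can be attained with moderate constants, and with $\tO(m)$ stored vectors in place of $\tO(N)$.

\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu, \emph{First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems}, SIAM J. Optim., 32 (2022).
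\end{thebibliography}

\end{document}
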